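# A Sharp One-Half Limit for Mitigating SIS Spreading Processes by Linear Feedback with Long Update Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what is lost when the triggering condition of an event-triggered epidemic controller is replaced by a deadline: each subpopulation may update whenever it likes, provided that it waits no longer than $h$. We consider the deterministic susceptible-infected-susceptible (SIS) model above its epidemic threshold, on a strongly connected network with self-loops and at least two nodes, under local linear feedback on the recovery and infection rates. Let $\gamma^*(h)$ be the infimum of the factors $\gamma$ for which some gains eventually keep every node below $\gamma$ times its uncontrolled endemic level under all such schedules. We prove that $\gamma^*(h)=0$ for short deadlines and that $\gamma^*(h)\to1/2$ as $h\to\infty$ on every such network, although the recovery gains may be arbitrarily large. The loss is caused by asynchrony: if all nodes update together, every positive threshold can be met for every finite $h$. The lower bound follows from a spectral obstruction for general group objectives, and explicit gains approach the factor $1/2$. A three-node example exhibits a threshold that no gains can meet under staggered clocks with a common period.

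## 1. Introduction

Network models of epidemics help to decide how treatment and travel restrictions should be distributed among regions, and the deterministic SIS model is among the best understood of them [2, 3]. A natural policy is for each region to respond to its own prevalence, and much is known when the response is continuous. For example, Liu et al. [4] showed that recovery rates proportional to the local prevalence cannot stabilize the disease-free state. Ye et al. [5] proved that a wide class of local feedback laws lowers the endemic equilibrium without removing it, and Gracy et al. [6] recently studied such laws for two competing viruses. In addition, prevalence caps are enforced in [7], and eradication is obtained with adaptive gains in [8].

Real policies, however, change only at isolated times. Hashimoto, Onoue, Ogura and Ushio [1] therefore let each subpopulation hold its linear feedback fixed until its prevalence has drifted by a prescribed amount. They gave sufficient conditions for this controller to meet prevalence thresholds.

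Such a trigger requires continuous monitoring. An authority might prefer a simpler rule, under which every region reviews its policy at least once every $h$ time units, on dates of its own choice. *Can larger gains compensate for the missing trigger?* For a single population they can, whatever the value of $h$. For supercritical, strongly connected networks with self-loops and at least two nodes, we prove the following.

1. If the uncontrolled dynamics has an unstable Jacobian throughout the target set, then there is a finite deadline for which no gains achieve the objective under all schedules. This covers every uniform reduction of the endemic levels by a factor $\gamma<1/2$; see Section 4.
2. Every factor $\gamma>1/2$ is achieved by explicit gains under all schedules. Every positive threshold is achieved by large gains if the updates are synchronous with a finite deadline, or if the deadline satisfies an explicit spectral bound; see Section 5.

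Our approach is related to monotone small-gain theory, in which negative feedback tolerates arbitrary delays when a steady-state map has no nontrivial two-cycle [9, 10]. Proposition 2 applies that idea, and it also guides Lemma 2. The scalar delayed logistic equation is stable for all delays when its instantaneous term dominates the delayed one [11], which already suggests the number $1/2$; see [12] for local results on patch models. These works concern stability at fixed coefficients. In our problem the gains are chosen *after* the deadline, and oscillations are permitted if they stay below the thresholds. Instability is therefore not an obstruction by itself.

Friesecke [13] found that spatial coupling can defeat delayed negative feedback in a diffusion equation. Kortessis et al. [14] showed in a two-population SIR model that asynchronous interventions raise long-term transmission, and Casella [15] derived delay limits for a linearized, well-mixed epidemic. To our knowledge, a sharp prevalence limit that is uniform over all gains has not been obtained before.

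Sections 2 and 3 describe the model and the controller. Sections 4 and 5 contain the negative and positive results. Section 6 discusses their scope, Section 7 gives an example, and Section 8 concludes.

*(Notation and convention):* Vector inequalities, including strict ones, are entrywise. We write $[a,b]$ for an order interval, $\circ$ for the entrywise product, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the maximum norm. The spectral abscissa and spectral radius are $s(\cdot)$ and $\rho(\cdot)$. We use three standard facts.

- **Comparison** [16]. Let $f$ be smooth on $[0,1]^n$ with a Metzler Jacobian (nonnegative off the diagonal). If Lipschitz curves in this cube satisfy $\dot x\le f(x)$, $\dot y\ge f(y)$ and $x(0)\le y(0)$, then $x\le y$. A solution that starts where $f\ge0$ (resp. $f\le0$) is nondecreasing (resp. nonincreasing).
- **Perron–Frobenius** [16]. Let $J$ be Metzler. Its principal submatrices satisfy $s(J_S)\le s(J)$. For $v>0$, the inequality $Jv>0$ implies $s(J)>0$, and $Jv\le0$ implies $s(J)\le0$. If $J$ is irreducible, then $s(J)$ is a simple eigenvalue with a positive eigenvector.
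- **Threshold theorem** [2]. Let $N\ge0$ be irreducible and $r>0$, and consider $\dot x=-r\circ x+(\mathbf 1-x)\circ Nx$ on $[0,1]^n$. If $s(N-\operatorname{diag}r)\le0$, all solutions tend to $0$. Otherwise, an equilibrium in $(0,1)^n$ attracts all nonzero solutions.

## 2. System description and control objective

### 2.1. Controlled SIS model

Let $x_i\in[0,1]$ be the infected fraction of subpopulation $i$. Following [1], we consider

$$\dot x_i=-(\delta_i+u_i)x_i+(1-x_i)\sum_{j=1}^n(b_{ij}-v_{ij})x_j. \tag{1}$$

Here $\delta_i>0$ is the natural recovery rate, $b_{ij}\ge0$ is the natural infection rate from $j$ to $i$, and $u_i,v_{ij}$ are the inputs. Our double indices are transposed relative to [1]. The following is assumed throughout.

**Assumption 1.** The matrix $B=[b_{ij}]$ is irreducible, $b_{ii}>0$ for all $i$, and $s(B-\operatorname{diag}\delta)>0$.

The uncontrolled system then has an endemic equilibrium $\xi\in(0,1)^n$, with

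$$\delta\circ\xi=(\mathbf 1-\xi)\circ B\xi. \tag{2}$$

We put $\beta=\|B\mathbf 1\|$ and $\kappa=1-\|\xi\|>0$.

### 2.2. Control objective

Given nonzero vectors $w_m\in\{0,1\}^n$ and thresholds $\bar d_m>0$, we use the objective of [1]: for every $x(0)\in[0,1]^n$,

$$w_m^{\mathsf T}x(t)\le\bar d_m\quad(m=1,\dots,M)\qquad\text{for all sufficiently large }t. \tag{3}$$

The *target set* is $\mathcal P=\{x\in[0,\xi]:w_m^{\mathsf T}x\le\bar d_m\text{ for all }m\}$. Our main example is *reduction by the factor $\gamma$*, which requires $x(t)\le\gamma\xi$ for all large $t$.

## 3. Deadline-based control

A *schedule* assigns to each node an unbounded sequence of update times $0\le t_0^i<t_1^i<\cdots$. It has *deadline $h$* if $t_0^i\le h$ and $t_{\ell+1}^i-t_\ell^i\le h$ for all $i,\ell$. It is *synchronous* if all nodes use the same sequence.

Node $i$ holds the sample $q_i(t)=x_i(t_\ell^i)$ on $[t_\ell^i,t_{\ell+1}^i)$, with $q_i=0$ before its first update. The feedback law is that of [1]:

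$$u_i=k_iq_i,\qquad v_{ij}=l_{ij}q_j.$$

We admit all gains $k_i\ge0$ and $0\le l_{ij}\le b_{ij}$, and write $L=[l_{ij}]$ and $k_{\min}=\min_ik_i$. The closed loop is

$$\dot x=F(x,q):=-(\delta+k\circ q)\circ x+(\mathbf 1-x)\circ B_qx,\qquad B_q=B-L\operatorname{diag}q.$$

An objective is *$h$-achievable* if some fixed gains achieve it under every schedule with deadline $h$. We define

$$\gamma^*(h)=\inf\{\gamma>0:\text{reduction by the factor $\gamma$ is $h$-achievable}\}.$$

**Remark 1.** The trigger of [1] enforces $|x_i-q_i|\le\sigma_ix_i+\eta_i$, with $\sigma_i,\eta_i\in(0,1)$. Then $\dot x_i\le-k_i((1-\sigma_i)x_i-\eta_i)x_i+\beta$, so

$$\limsup_{t\to\infty}x_i(t)\le\frac{\eta_i}{1-\sigma_i}+\sqrt{\frac{\beta}{k_i(1-\sigma_i)}}.$$

With that trigger, every objective (3) is thus achieved by large $k_i$ and small $\eta_i$.

We next collect some estimates. The field $F$ is nonincreasing in $q$ and has a Metzler Jacobian in $x$. Both $[0,1]^n$ and $[0,\xi]$ are invariant. For $x,q\in[0,\xi]$,

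$$-(\delta_i+u_i)x_i+\kappa^2(Bx)_i\le\dot x_i\le-u_ix_i+(Bx)_i. \tag{4}$$

All entries of $e^{\kappa^2B}$ are positive. Hence, if $\|u\|\le U$ on $[t,t+1)$, then

$$x(t+1)\ge c_U\|x(t)\|\mathbf 1, \tag{5}$$

where $c_U>0$ depends only on $B,\delta,U$. Also, for $X,q,q'\in[0,1]^n$ and $\omega\ge 0$,

$$q_i'\le q_i+\frac{\omega}{1+k_i}\ \text{ for all }i\quad\Longrightarrow\quad F(X,q')\ge F(X,q)-(1+\beta)\omega\mathbf 1. \tag{6}$$

For constant $q\in[0,1)^n$, the matrix $B_q$ is irreducible. Let $\Phi(q)$ be the common limit of the nonzero solutions of $\dot x=F(x,q)$, and let $J(q)$ be the Jacobian of $F(\cdot,q)$ at $\Phi(q)$. We need three properties.

- If $F(X,q)\ge0$, then $X\le\Phi(q)$ by comparison. In particular, $\Phi(q)\le\Phi(0)=\xi$.
- We have $s(J(q))\le0$. If $\Phi(q)=0$, this is the threshold theorem. Otherwise $Y=\Phi(q)>0$ satisfies $J(q)Y=-Y\circ B_qY\le0$.
- The map $\Phi$ is continuous. As $q'\to q$, every limit point of $\Phi(q')$ is an equilibrium, so it is $0$ or $\Phi(q)$. If $\Phi(q)\ne0$, then $F(\Phi(q)/2,q)>0$, which gives $\Phi(q')\ge\Phi(q)/2$ for $q'$ near $q$.

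The next lemma describes a single hold, uniformly in the gains.

**Lemma 1.** *Let $\alpha,\omega>0$. There are $c=c(B,\delta,\alpha)>0$ and $T=T(B,\delta,\alpha,\omega)\ge1$ such that the following holds for all gains, all $X\in[\alpha\mathbf 1,\xi]$, all constant $q\in[0,\xi]$, and all solutions of $\dot x=F(x,q)$ in $[0,\xi]$.*

*(a) If $F(X,q)\ge\alpha\mathbf 1$, then $x(t)\ge\min\{1,ce^{\alpha t}\|x(0)\|\}X$ for $t\ge1$.*

*(b) If $q\ge X$, then $x_i(T)\le\Phi_i(X)+\omega/(1+k_i)$ for all $i$.*

*Proof.* (a) The hypothesis gives $u_iX_i\le\beta$, so $\|u\|\le\beta/\alpha$. By (5), for a suitable $c$ the function $r(t)=\min\{1,ce^{\alpha t}\|x(0)\|\}$ satisfies $x(1)\ge r(1)X$. Since

$$\dot rX\le\alpha r\mathbf 1\le rF(X,q)\le F(rX,q),$$

comparison proves the claim.

(b) Let $\dot z=F(z,X)$ with $z(0)=\xi$. Then $x\le z$, and $z$ decreases to $\Phi(X)$. Since $\int_0^T\sum_i|\dot z_i|\,dt\le n$, some $t\le T$ has $\dot z(t)\ge-(n/T)\mathbf 1$. Put $\Delta=z(t)-\Phi(X)\ge0$ and $J=J(X)$. Expanding the quadratic field gives

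$$J\Delta-\Delta\circ B_X\Delta=\dot z(t)\ge-(n/T)\mathbf 1. \tag{7}$$

Order the entries as $\Delta_{(1)}\ge\dots\ge\Delta_{(n)}$, and set $\Delta_{(n+1)}=0$. Suppose $\Delta_{(p)}>0$, and let $S$ index the $p$ largest entries. Since $s(J_S)\le0$, some $i\in S$ has $(J_S\Delta_S)_i\le0$. For this $i$ we have $(J\Delta)_i\le\beta\Delta_{(p+1)}$, so (7) yields

$$\kappa\Big(\min_jb_{jj}\Big)\Delta_{(p)}^2\le\beta\Delta_{(p+1)}+n/T.$$

This also holds if $\Delta_{(p)}=0$. Backward induction on $p$ shows that $\|\Delta\|\to0$ as $T\to\infty$, uniformly in $X$ and the gains. Moreover, (7) gives $\alpha k_i\Delta_i\le\beta\|\Delta\|+n/T$. As $x(T)\le z(T)\le\Phi(X)+\Delta$, the claim follows. ∎

## 4. Achievability analysis

The Jacobian of the *uncontrolled* vector field at $x$ is

$$A(x)=\operatorname{diag}(\mathbf 1-x)B-\operatorname{diag}(\delta+Bx).$$

By (2),

$$A(\gamma\xi)\,\xi=(1-2\gamma)\,\xi\circ B\xi. \tag{8}$$

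Along the ray through $\xi$, this matrix therefore changes stability exactly at $\xi/2$. Our main result turns its instability into an obstruction.

**Theorem 1.** *Let Assumption 1 hold and $n\ge2$. Suppose that $s(A(x))>0$ for all $x\in\mathcal P$. Then there is a finite $h$, depending only on $B$, $\delta$ and the objective, such that (3) is not $h$-achievable. More precisely, for every choice of gains, (3) fails for some initial state and some schedule with $t_0^i=0$ and all inter-update times in $[1,h]$.*

One deadline thus works for all gains. By rescaling time, the lower bound $1$ can be replaced by any prescribed dwell time, so the failure does not rely on rapid updates at any node.

The proof combines two mechanisms. The first rests on an identity in which the recovery gains cancel. For $0\le Y\le X\le\mathbf 1$ and $\Delta=X-Y$, direct expansion gives

$$F(X,Y)-F(Y,X)=A(X)\Delta+\Delta\circ\big(B\Delta+L(X\circ Y)\big)\ge A(X)\Delta. \tag{9}$$

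From this we obtain a high level $X$ to which the infection rebounds after being suppressed to $\Phi(X)$.

**Lemma 2.** *Under the hypotheses of Theorem 1, there is $\alpha>0$ such that, for every choice of gains, at least one of the following holds.*

*(a) The map $\Phi$ has a fixed point outside $\mathcal P$.*

*(b) Some $X\in[\alpha\mathbf 1,\xi]\setminus\mathcal P$ satisfies $F(X,\Phi(X))\ge2\alpha\mathbf 1$.*

The proof is in Appendix A. When all recovery gains are large, a simultaneous update leaves too little infection for a rebound within a fixed time. The second mechanism covers this case: the nodes update in turn, and the infection survives by moving between them.

**Proposition 1.** *Let Assumption 1 hold, $n\ge2$ and $0<\gamma<1$. There are $K,H$ with the following property. For every $h\ge H$, there is a schedule with $t_0^i=0$ and inter-update times in $[1,h]$ such that, for all gains with $k_{\min}\ge K$, some solution satisfies*

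$$x(t)\ge\gamma\xi\quad\text{on }[jh+H-5,\ (j+1)h-5]\quad\text{for all large integers }j.$$

These intervals occupy a fraction $1-H/h$ of the time. With a long deadline, uniformly large gains can thus be almost useless even on average. The proof is in Appendix B.

*Proof of Theorem 1.* Take $K,H$ from Proposition 1 with $\gamma=1/2$. By (8), $\xi/2\notin\mathcal P$, so that proposition handles all gains with $k_{\min}\ge K$.

Now let $k_{\min}<K$. In case (a) of Lemma 2, the fixed point is a constant solution that violates (3) under every schedule with $t_0^i=0$.

In case (b), take $T_1$ from Lemma 1 with $\omega=\alpha/(1+\beta)$. Suppose that $x\in[X,\xi]$. Update all nodes, wait for time $T_1$, and update all nodes again. By Lemma 1(b) and (6), the new sample $q'$ satisfies $F(X,q')\ge\alpha\mathbf 1$. Applying (4) at a node with $k_i<K$ shows that, at the second update,

$$\|x\|\ge\alpha e^{-(\|\delta\|+K)T_1}.$$

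Lemma 1(a) now gives a time $T_2\ge1$, independent of the gains, after which $x\in[X,\xi]$ again.

Starting from $x(0)=X$ and repeating these two holds, we obtain $x(t)\ge X$ at arbitrarily large times. Since $X\notin\mathcal P$, (3) fails. We may take $h=\max\{H,T_1,T_2\}$. ∎

## 5. Controller synthesis

### 5.1. Designing gains for arbitrary schedules

The following design uses only each node's own recovery rate and endemic level.

**Proposition 2.** *Let Assumption 1 hold. Choose $0<\theta<1$, $L=0$ and $k_i=\theta\delta_i/(1-\xi_i)$. Under every schedule, with or without a deadline, every solution with $x(0)\ne0$ converges to $\xi/(1+\theta)$.*

*Proof.* By (2), for scalars $a,c\ge0$,

$$F(a\xi,c\xi)=a(1-a-\theta c)\,\xi\circ B\xi.$$

If $\theta c<1$, holding $q=c\xi$ therefore gives an SIS system with endemic equilibrium $(1-\theta c)\xi$.

Put $\overline a=\limsup_t\max_ix_i/\xi_i$ and $\underline a=\liminf_t\min_ix_i/\xi_i$. Comparison with $q=0$ gives $\overline a\le1$. Every node keeps updating, so for each $\varepsilon>0$ we eventually have

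$$\max\{\underline a-\varepsilon,0\}\,\xi\le q\le(\overline a+\varepsilon)\xi.$$

Since $x(t)\ne0$ at all finite times, comparison and the threshold theorem yield $\overline a\le1-\theta\underline a$ and $\underline a\ge1-\theta\overline a$. Hence $\overline a-\underline a\le\theta(\overline a-\underline a)$, and both numbers equal $1/(1+\theta)$. ∎

### 5.2. Designing gains for synchronous updates or short deadlines

Let $B^\circ$ be $B$ with its diagonal set to zero, and define

$$G_h=\operatorname{diag}(\phi)B^\circ,\qquad \phi_i=\int_0^he^{(b_{ii}-\delta_i)t}\,dt.$$

This matrix bounds the infection that can be imported and amplified between two updates.

**Proposition 3.** *Let Assumption 1 hold, and let $h<\infty$ and $k_{\min}>0$. The following bounds hold for every initial state and every admissible $L$, with $C$ depending only on $B,\delta,h$.*

*(a) Under every synchronous schedule with deadline $h$, $\limsup_t\|x(t)\|\le C/k_{\min}$.*

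*(b) If $\rho(G_h)<1$, then under every schedule with deadline $h$, $\limsup_t\|x(t)\|\le C/\sqrt{k_{\min}}$.*

The proof is in Appendix C. We can now answer the question posed in the Introduction.

**Theorem 2.** *Under Assumption 1, the function $\gamma^*$ is nondecreasing and at most $1/2$. It vanishes whenever $\rho(G_h)<1$, hence for all small $h$, and for all finite $h$ if $n=1$. If $n\ge2$, then*

$$\lim_{h\to\infty}\gamma^*(h)=\frac12.$$

*Proof.* A longer deadline admits more schedules, which gives monotonicity. The upper bounds follow from Propositions 2 and 3(b), since $G_h\to0$ as $h\to0$ and $G_h=0$ when $n=1$.

Let $0<\gamma<1/2$. For $x\in[0,\gamma\xi]$, (8) gives $A(x)\xi\ge A(\gamma\xi)\xi>0$, so $s(A(x))>0$. If $n\ge2$, Theorem 1 yields $\gamma^*(h)\ge\gamma$ for some finite $h$. ∎

## 6. Some discussions on the limit

### 6.1. On the network average

Theorem 2 concerns reducing all nodes by the same factor. On some networks, the same limit holds for the average $\bar x=\frac1n\sum_ix_i$.

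Suppose that $n\ge2$, that $B$ is symmetric and positive semidefinite with equal row sums, and that all $\delta_i$ equal $\delta_1$. Then $\xi_i=1-\delta_1/\beta$. For $x\in[0,\xi]$, put $E=\operatorname{diag}(\mathbf 1-x)^{1/2}$. The matrix $A(x)$ is similar to the symmetric matrix $EBE-\operatorname{diag}(\delta+Bx)$. Since $x^{\mathsf T}Bx\ge n\beta\bar x^2$, the quadratic form of the latter at $E\mathbf 1$ is at least

$$n(1-\bar x)(\beta-\delta_1-2\beta\bar x).$$

This is positive for $\bar x<\xi_1/2$. Hence Theorem 1 applies to every threshold on $\bar x$ below $\xi_1/2$, while Proposition 2 meets every threshold above it.

### 6.2. On the conservativeness of Theorem 1

The spectral condition is sharp for uniform reductions and for the averages just considered. We do not claim that it characterizes failure for every objective (3). The theorem concerns the worst schedule and initial state. Its proof uses compactness and gives no numerical value of $h$.

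## 7. Numerical example

We now give an example with explicit deadlines and periodic clocks. All bounds are obtained analytically.

*(Problem setup):* Take three nodes labeled $0,1,2$, with $\delta_i=1$, $b_{ii}=2$ and $b_{ij}=\epsilon\in(0,0.01]$ for $i\ne j$. Then $\xi_i>1/2$. The objective is $x_i\le0.04$ at every node. Put $h_0=\log(1+1/(2\epsilon))$. In the *staggered schedule*, node $j\bmod3$ updates at $\tau_j=jh/3$ for $j\ge0$, and node $1$ has one additional update at time $0$.

*(Results):* Here $\rho(G_h)=2\epsilon(e^h-1)$, so the objective is $h$-achievable for $h<h_0$. With synchronous updates it can be achieved for every finite $h$. We show that *for $h\ge9h_0$, no gains achieve it under the staggered schedule*. Start from $x(0)=\xi$.

First suppose that some $k_i<20$. If the objective held, we would eventually have

$$\dot x_i\ge(-1.8+2\cdot0.96^2)x_i=0.0432\,x_i,$$

which is impossible for a positive bounded function.

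Now suppose that all $k_i\ge20$. Call a node *relaxed* when $u_i\le0.11$, so that $q_i\le0.0055$. A sample of at least $1/4$ gives $u_i\ge5$ and $\dot x_i\le-(u_i-1)x_i+2\epsilon$. Every hold lasts at least $h/3>2$, so the next input is at most

$$4u_i\Big(e^{-2(u_i-1)}+\frac{2\epsilon}{u_i-1}\Big)\le4(5e^{-8}+0.025)<0.11.$$

The node therefore becomes relaxed at its next update.

A relaxed node with $x_i\le1/4$ satisfies $\dot x_i\ge x_i/3$, so it cannot fall through the level $1/4$. If another relaxed node is at level $1/4$ or more, the bound improves to $\dot x_i\ge x_i/3+\epsilon/6$. In that case $x_i$ reaches $1/4$ within time $3h_0\le h/3$.

Nodes $0$ and $1$ take large samples at time $0$, while node $2$ stays relaxed and above $1/4$ until $\tau_2$. Inductively, the node that updates at $\tau_j$, for odd $j$, becomes relaxed. The node due to update at $\tau_{j+1}$ reinfects it to level $1/4$ by that time. It then stays at or above $1/4$ until it takes a large sample at $\tau_{j+3}$. Hence $\|x(t)\|\ge1/4$ for all $t$, however large the gains are.

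## 8. Conclusions and future works

We determined the best uniform reduction that local linear feedback can guarantee in the limit of long update deadlines. On every network satisfying Assumption 1 with at least two nodes, it is one half. Event-triggering, synchronous updates with a finite deadline, and a sufficiently short deadline each remove this limit.

Two questions remain open.

- What is the critical deadline $\sup\{h:\gamma^*(h)=0\}$? For $n\ge2$ it is positive and finite by Theorem 2, and in Section 7 it lies between $h_0$ and $9h_0$.
- What can be guaranteed when the nodes use independent random clocks?

## References

[1] K. Hashimoto, Y. Onoue, M. Ogura, T. Ushio, Event-triggered control for mitigating SIS spreading processes, arXiv:2012.15146.

[2] A. Lajmanovich, J. A. Yorke, A deterministic model for gonorrhea in a nonhomogeneous population, Mathematical Biosciences 28 (1976) 221–236.

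[3] C. Nowzari, V. M. Preciado, G. J. Pappas, Analysis and control of epidemics: A survey of spreading processes on complex networks, IEEE Control Systems Magazine 36 (2016) 26–46.

[4] J. Liu, P. E. Paré, A. Nedić, C. Y. Tang, C. L. Beck, T. Başar, Analysis and control of a continuous-time bi-virus model, IEEE Transactions on Automatic Control 64 (2019) 4891–4906.

[5] M. Ye, J. Liu, B. D. O. Anderson, M. Cao, Applications of the Poincaré–Hopf theorem: Epidemic models and Lotka–Volterra systems, arXiv:1911.12985.

[6] S. Gracy, M. Ye, B. D. O. Anderson, On a class of decentralized feedback controllers for the networked bivirus SIS model, arXiv:2609.36799.

[7] Y. Wang et al., A state feedback controller for mitigation of continuous-time networked SIS epidemics, arXiv:2210.04169.

[8] L. Walsh, M. Ye, B. D. O. Anderson, Z. Sun, Decentralised adaptive-gain control for eliminating epidemic spreading on networks, arXiv:2305.16658.

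[9] D. Angeli, E. D. Sontag, Monotone control systems, IEEE Transactions on Automatic Control 48 (2003) 1684–1698.

[10] G. A. Enciso, H. L. Smith, E. D. Sontag, Nonmonotone systems decomposable into monotone systems with negative feedback, Journal of Differential Equations 224 (2006) 205–227.

[11] S. M. Lenhart, C. C. Travis, Global stability of a biological model with time delay, Proceedings of the American Mathematical Society 96 (1986) 75–78.

[12] D. Huang, S. Chen, Dynamics of a delayed population patch model with the dispersion matrix incorporating population loss, arXiv:2302.01814.

[13] G. Friesecke, Exponentially growing solutions for a delay-diffusion equation with negative feedback, Journal of Differential Equations 98 (1992) 1–18.

[14] N. Kortessis, M. W. Simon, M. Barfield, G. E. Glass, B. H. Singer, R. D. Holt, The interplay of movement and spatiotemporal variation in transmission degrades pandemic control, Proceedings of the National Academy of Sciences 117 (2020).

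[15] F. Casella, Can the COVID-19 epidemic be controlled on the basis of daily test reports?, IEEE Control Systems Letters 5 (2021) 1079–1084.

[16] H. L. Smith, Monotone Dynamical Systems, American Mathematical Society, 1995.

## Appendix A. Proof of Lemma 2

We first show that approximate fixed points of $\Phi$ are close to each other, uniformly in the gains.

**Lemma 3.** *Consider any sequence of gains, with maps $\Phi^\nu$. Let $x^\nu,y^\nu\in[0,\xi]$ satisfy*

$$0\le x^\nu-\Phi^\nu(x^\nu)\to0,\qquad 0\le y^\nu-\Phi^\nu(y^\nu)\to0.$$

*Then $x^\nu-y^\nu\to0$.*

*(Proof of Lemma 3):* By compactness, we may assume that $x^\nu\to x$, $y^\nu\to y$, $L^\nu\to L$ and $k_i^\nu\to k_i\in[0,\infty]$, and we must show $x=y$. The equilibrium equation gives $k_i^\nu\Phi_i^\nu(x^\nu)^2\le\beta$, and similarly for $y^\nu$. Hence $x_i=y_i=0$ if $k_i=\infty$. If $k_i<\infty$, both $z=x$ and $z=y$ satisfy

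$$(\delta_i+k_iz_i)\frac{z_i}{1-z_i}=\sum_jg_{ij}(z_j),\qquad g_{ij}(r)=(b_{ij}-l_{ij}r)r. \tag{10}$$

Suppose that $Z=\{i:x_i=0<y_i\}$ is nonempty. For $i\in Z$ we have $k_i<\infty$, and (10) for $x$ gives $b_{ij}=0$ whenever $x_j>0$. Then (10) for $y$ gives $(B-\operatorname{diag}\delta)_Z\,y_Z>0$, so this submatrix has positive spectral abscissa. But it is the limit of $J^\nu(x^\nu)_Z$, whose spectral abscissa is nonpositive. Thus $Z$ is empty. By symmetry, $x$ and $y$ have the same support.

Put $\lambda(r)=\log(r/(1-r))$. For $b_{ij}>0$ and $0<r<1$,

$$\frac{d\log g_{ij}}{d\lambda}=1-r-r\,\frac{l_{ij}(1-r)}{b_{ij}-l_{ij}r}\in[1-2r,\,1-r]\subset(-1,1).$$

Suppose $x\ne y$, and let $R>0$ be the maximum of $|\lambda(y_i)-\lambda(x_i)|$ over the common support. By symmetry, assume that it is attained at an $i$ with $y_i>x_i$. On passing from $x$ to $y$, the left side of (10) is multiplied by at least $e^R$. Each nonzero term on the right is multiplied by less than $e^R$, a contradiction. ∎

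*(Proof of Lemma 2):* As $\tau\downarrow0$, the compact sets

$$\mathcal P_\tau=\{x\in[0,\xi+\tau\mathbf 1]:w_m^{\mathsf T}x\le\bar d_m+\tau\text{ for all }m\}$$

decrease to $\mathcal P$. Fix $\tau\in(0,\kappa)$ such that $s(A(x))>0$ on $\mathcal P_\tau$.

For $X\in[0,\xi+\tau\mathbf 1]$, let $\pi(X)$ be the positive eigenvector of $A(X)$ with norm one. It depends continuously on $X$. Let $a(X)$ be the largest $a\ge0$ with $\Phi(X)+a\pi(X)\in\mathcal P_\tau$, and put $a(X)=0$ if there is none. This function is continuous, being the positive part of a minimum of finitely many continuous quotients. Brouwer's theorem on $[0,\xi+\tau\mathbf 1]$ gives a point

$$X=\Phi(X)+a\pi(X),\qquad a=a(X).$$

If $a>0$, then $X\in\mathcal P_\tau$. Since $F(\Phi(X),X)=0$, (9) gives

$$F(X,\Phi(X))\ge a\,s(A(X))\,\pi(X)>0. \tag{11}$$

Thus $F(X,0)\ge0$, so $X\le\xi$. If $a=0$, then also $X=\Phi(X)\le\xi$. In both cases the constraints $x_i\le\xi_i+\tau$ are inactive at $X$, and the definition of $a$ forces

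$$w_m^{\mathsf T}X\ge\bar d_m+\tau\quad\text{for some }m. \tag{12}$$

We claim that $a$ is bounded away from zero over all gains for which alternative (a) fails. Otherwise, take a sequence of such gains, with points $X^\nu$ and $a^\nu\to0$. Each $\Phi^\nu$ has a fixed point $y^\nu\in[0,\xi]$ by Brouwer's theorem, and $y^\nu\in\mathcal P$ because (a) fails. Lemma 3 gives $X^\nu-y^\nu\to0$, contradicting (12).

Finally, $s(A(X))$ and the entries of $\pi(X)$ have positive lower bounds on $\mathcal P_\tau$. Alternative (b) now follows from $X\ge a\pi(X)$, (11) and (12). ∎

## Appendix B. Proof of Proposition 1

Since $n\ge2$ and $B$ is irreducible, we can label the nodes so that $b_{21}>0$, and choose $p\ne2$ with $b_{p2}>0$. For $0<\varepsilon\le1/2$, define a *round* to be the following sequence of updates.

| Time | $0$ | $1$ | $1+\varepsilon$ | $3$ | $3+\varepsilon$ | $5$ |
|---|---|---|---|---|---|---|
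| Updating nodes | all but $1$ | $2$ | $1$ | all but $2$ | $2$ | $2$ |

A round makes all recovery inputs small, while preserving a fraction of the infection that does not depend on the gains.

**Lemma 4.** *There are $C_1\ge1$ and $c_1>0$, depending only on $B$ and $\delta$, with the following property. Consider a solution in $[0,\xi]$ with $\|u\|\le1$ on $[-1,0)$, and put $\mu=\|x(0)\|$. If $k_{\min}\mu\ge\varepsilon^{-2}$, then after a round,*

$$\|u(5)\|\le C_1\varepsilon,\qquad\|x(5)\|\ge c_1\varepsilon^2\mu.$$

*(Proof of Lemma 4):* Here $c,C$ denote positive constants that depend only on $B,\delta$ and may change between occurrences. Put $y=x/\mu$, which also satisfies (4). An update with normalized sample $\hat y_i$ sets $u_i=k_i\mu\hat y_i\ge\varepsilon^{-2}\hat y_i$. By (4) and (5), we have $y(0)\ge c\mathbf 1$ and $\|y\|\le C$ on $[0,5]$. On subintervals of $[0,5]$, (4) has three further consequences.

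**(E1)** Suppose that node $i$ holds $\hat y_i>0$ on $[t-1,t)$ and $\|y\|\le r$ there. Then $y_i(t)\le re^{-u_i}+\beta r/u_i\le Cr/u_i$. Hence $y_i(t)\le C\varepsilon^2r/\hat y_i$, and an update at $t$ produces an input of at most $Cr/\hat y_i$.

**(E2)** Suppose that $u_i\ge U>0$ on $[t,t')$ for $i\in S$, that $\|y(t)\|\le r$, and that $y_j(t)\le r'$ for $j\notin S$. Then

$$\|y\|\le C(r'+r/U)\quad\text{on }[t+\tfrac12,t'].$$

Indeed, $y_i(t+\sigma)\le re^{-U\sigma}+Cr/U$ for $i\in S$. This bound has integral at most $Cr/U$, and is itself at most $Cr/U$ for $\sigma\ge1/2$. Grönwall's inequality then bounds the other coordinates.

**(E3)** For $t\le t'$, we have $y_i(t')\le y_i(t)+\beta\int_t^{t'}\|y\|$. If $u_i\le C$ on $[t,t')$, then also $y_i(t')\ge cy_i(t)+cb_{ij}\int_t^{t'}y_j$ for each $j$.

We now follow the round.

- *Time $0$.* Every node except $1$ takes a sample of at least $c$. Since $u_1\le1$, we have $y_1\ge c$ on $[0,1+\varepsilon]$.
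- *Time $1$.* By (E1), $y_2(1)\le C\varepsilon^2$, and the new input satisfies $u_2\le C$. By (E3), $y_2(1+\varepsilon)\le C\varepsilon$ and $y_2\ge c\varepsilon$ on $[1+\varepsilon,3+\varepsilon]$.
- *Time $1+\varepsilon$.* Now every node except $2$ holds a sample of at least $c$. Apply (E2) to these nodes with $U=c\varepsilon^{-2}$, $r=C$ and $r'=C\varepsilon$. It gives $\|y\|\le C\varepsilon$ on $[2,3]$, and by (4) this bound extends to $[3,3+\varepsilon]$.
- *Time $3$.* For $i\ne2$, (E1) gives $y_i(3)\le C\varepsilon^3$ and a new input $u_i\le C\varepsilon$. By (E3), $y_i(3+\varepsilon)\le C\varepsilon^2$ for $i\ne2$, and $y_p\ge c\varepsilon^2$ on $[3+\varepsilon,5]$.
- *Time $3+\varepsilon$.* Node $2$ takes a sample of at least $c\varepsilon$. Apply (E2) with $S=\{2\}$, $U=c/\varepsilon$, $r=C\varepsilon$ and $r'=C\varepsilon^2$. It gives $\|y\|\le C\varepsilon^2$ on $[4,5]$.
- *Time $5$.* By (E1), the new input of node $2$ is at most $C\varepsilon^2/(c\varepsilon)\le C\varepsilon$.

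Thus $\|u(5)\|\le C\varepsilon$ and $y_p(5)\ge c\varepsilon^2$. ∎

*(Proof of Proposition 1):* Put $X=\gamma\xi$, so that $F(X,0)=\gamma(1-\gamma)\,\xi\circ B\xi>0$. Choose $\alpha\in(0,1)$ with $X\ge\alpha\mathbf 1$ and $F(X,0)\ge2\alpha\mathbf 1$, and set

$$\varepsilon=\frac{\alpha}{2(1+\beta)C_1},\qquad K=\frac1{\alpha\varepsilon^2},\qquad N=\frac1\alpha\max\Big\{\frac1{\varepsilon^3},\frac2{c_1\varepsilon^2}\Big\}.$$

Let $k_{\min}\ge K$. If $\|u\|\le C_1\varepsilon$, then $q_i\le2C_1\varepsilon/(1+k_i)$, so (6) gives $F(X,q)\ge\alpha\mathbf 1$. By Lemma 1(a), there is $T\ge1$, independent of the gains, such that

$$x(t+\sigma)\ge\min\{1,N\|x(t)\|\}X\qquad(\sigma\ge T) \tag{13}$$

whenever such an input is held on $[t,t+\sigma)$.

Put $H=T+5$ and let $h\ge H$. Update all nodes at time $0$, and then run a round on $[jh-5,jh]$ for each $j\ge1$. All inter-update times lie in $[1,h]$.

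Take the initial state equal to $\varepsilon/k_{\min}$ at one node of smallest gain and zero elsewhere. It lies in $[0,\xi]$ and gives $\|u(0)\|=\varepsilon$. Write $\mu_j=\|x(jh-5)\|$. By (13),

$$\mu_1\ge\min\{\alpha,\varepsilon^{-2}/k_{\min}\}=\varepsilon^{-2}/k_{\min},$$

so Lemma 4 applies to the first round. Whenever it applies to round $j$, (13) gives

$$x(t)\ge\min\{1,2\mu_j/\alpha\}X\quad\text{on }[jh+T,\ (j+1)h-5]. \tag{14}$$

Hence $\mu_{j+1}\ge\min\{\alpha,2\mu_j\}\ge\varepsilon^{-2}/k_{\min}$. The held input satisfies $\|u\|\le C_1\varepsilon\le1$, so the lemma applies to the next round as well. After finitely many rounds we have $\mu_j\ge\alpha$ for all further $j$, and (14) is the desired conclusion. ∎

## Appendix C. Proof of Proposition 3

(a) Put $V=\sum_ix_i$, $b=\|B^{\mathsf T}\mathbf 1\|$ and $r=b+\|\delta\|$. Measure time from a common update, so that $x(0)=q$. Until the next update,

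$$\dot V\le bV-\sum_iu_ix_i,\qquad x_i(t)\ge q_ie^{-(\|\delta\|+u_i)t}.$$

Integration gives

$$V(t)\le e^{bt}\sum_iq_i\,\psi(u_i,t),\qquad\psi(u,t)=\frac{r+ue^{-(r+u)t}}{r+u}\le1.$$

Choose $U\ge1$ such that $\psi(u,h)\le e^{-(b+1)h}$ for all $u\ge U$. For these $u$, the function $\psi$ is convex in the variable $e^{-(b+1)t}$ and equals $1$ at $t=0$. Therefore $\psi(u,t)\le e^{-(b+1)t}$ throughout $[0,h]$. Nodes with $u_i<U$ have $q_i<U/k_{\min}$, so

$$V(t)\le e^{-t}V(0)+(e^{bt}-e^{-t})\frac{nU}{k_{\min}}\le e^{-t}V(0)+(1-e^{-t})\frac C{k_{\min}}.$$

Concatenating the holds gives $\limsup_t V\le C/k_{\min}$.

(b) Put $\varepsilon=\sqrt{2\beta/k_{\min}}$, and call a sample *large* if it exceeds $\varepsilon$ and *small* otherwise. While node $i$ holds a large sample, $x_i\ge\varepsilon$ implies $\dot x_i\le-\beta$. During such a hold, $x_i$ therefore never exceeds the sample, and it cannot cross $\varepsilon$ upward.

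If all sufficiently late samples were large, then $x_i$ would remain above $\varepsilon$ with $\dot x_i\le-\beta$ forever, which is impossible. Small samples thus occur at arbitrarily late times.

During a hold with a small sample, the inequality $\dot x_i\le(b_{ii}-\delta_i)x_i+(B^\circ x)_i$ gives

$$x_i\le\varepsilon e^{\beta h}+\phi_i\sup(B^\circ x)_i,$$

where the supremum is over that hold. This bound persists through any consecutive holds with large samples that follow. Hence the vector $z$ with entries $z_i=\limsup_tx_i(t)$ satisfies $z\le\varepsilon e^{\beta h}\mathbf 1+G_hz$. Since $\rho(G_h)<1$, the matrix $(I-G_h)^{-1}$ is nonnegative, and

$$z\le\sqrt{2\beta/k_{\min}}\;e^{\beta h}(I-G_h)^{-1}\mathbf 1.\qquad∎$$
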